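# Sharp Error Bounds for Log-Determinant Approximations of the Multivariate Gaussian Rate-Distortion Function and Their Application in Maximal Coding Rate Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The squared-error rate-distortion (RD) function $R(D)$ of an $n$-dimensional Gaussian vector with covariance $\Sigma\ne0$ is often replaced on $0<D\le\operatorname{tr}\Sigma$ by $R_\alpha(D)=\frac12\log\det(\alpha I+\frac nD\Sigma)$. Huang, Yan, Dai, and Tang chose the value $\alpha^*$ that makes the two functions agree at $D=\operatorname{tr}\Sigma$, and bounded the error per dimension. Their lower bound diverges with the condition number $\kappa$. This paper determines the best bounds that hold in every dimension, in terms of either $\lambda_{\min}/\lambda_{\rm mean}$ or $\kappa$. Each is a closed form or an optimization over two scalars. In particular, $R_{\alpha^*}$ underestimates $R$ by at most an optimal constant $c_0\le0.065$ nat per dimension, even for singular $\Sigma$. It never underestimates $R$ when $\kappa\le4.9215\ldots$, and this threshold is exact. As $\kappa\to1$, its worst error per dimension is asymptotic to $(\log\kappa)^2/16$. We also show that no choice of $\alpha$ from $\Sigma$ can guarantee an error below $0.2406$ nat per dimension for all $\Sigma$ and $D$, whereas a modified log-determinant of order $k$ guarantees $1/(2ek^2)$. Uniform error bounds for the Maximal Coding Rate Reduction (MCR²) objective follow.

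**Key words:** Log-Determinant, Maximal Coding Rate Reduction, Multivariate Gaussian Distribution, Rate-Distortion, Reverse Water-Filling

## 1 Introduction

The rate-distortion (RD) function gives the least rate at which a source can be described with a prescribed fidelity [1]. For a Gaussian vector under squared error, it is computed by reverse water-filling on the eigenvalues of the covariance matrix $\Sigma$. This function also serves as a training objective in machine learning, notably in the Maximal Coding Rate Reduction (MCR²) principle [2] and in the white-box network ReduNet [3].

Because reverse water-filling is a piecewise formula, these applications work with a smooth substitute from the family

$$R_\alpha(D)=\frac12\log\det\Big(\alpha I+\frac nD\Sigma\Big),\qquad \alpha\in[0,1].\tag{1}$$

The member $R_1$ is due to Ma et al. [4]. Huang, Yan, Dai, and Tang [5] introduced the family and selected $\alpha^*$ by the condition $R_{\alpha^*}(\operatorname{tr}\Sigma)=0$. This choice underlies AR-ReduNet [5] and LA-ReduNet [6]. Let $\rho=\lambda_{\min}/\lambda_{\rm mean}$ be the ratio of the smallest eigenvalue to the mean eigenvalue. The main guarantee [5, Theorem 2] is

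$$\frac12\log\rho\le\frac{R_{\alpha^*}(D)-R(D)}n\le\frac12\log(2-\rho),\qquad 0<D\le\operatorname{tr}\Sigma.\tag{2}$$

The lower bound in (2) is vacuous for singular matrices, although MCR² is designed to produce class covariances of low rank. For a different log-determinant formula, the additive RD function, Harbuzova, Ordentlich, and Polyanskiy [7] bounded the gap to $R(D)$ by $0.11$ bit per dimension for all $\Sigma$. Their result does not apply to (1).

This leads us to ask for the true worst-case error of (1), and for a formula that improves on both guarantees. Throughout, a bound is called *best possible* if it cannot be improved while remaining valid in every dimension. Our contributions are the following.

1. For each fixed $\alpha$, we find the best possible bounds in terms of $\rho$ on the range $n\lambda_{\min}\le D\le\operatorname{tr}\Sigma$ (Theorem 1). They give the minimax error of the family (1) (Corollary 1).

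2. For $\alpha^*$, we find the best possible bounds in terms of $\rho$ (Theorem 2) and of the condition number $\kappa$ (Theorem 3). The divergent left side of (2) can be replaced by $-c_0$, where the optimal constant satisfies $0.0644<c_0\le0.065$. It can be replaced by $0$ if and only if $\rho\ge\rho_0=0.2031\ldots$. As $\kappa\to1$, the worst error is quadratic in $\kappa-1$, while the bounds of Ref. [5] are linear.

3. We give approximations $\widehat R_k$ that are smooth and convex in $D$, each defined by one log-determinant and one scalar equation. They satisfy $0\le\widehat R_k-R\le\operatorname{rank}(\Sigma)/(2ek^2)$ on $(0,\operatorname{tr}\Sigma]$ (Theorem 4). For $k=2$, this is less than $0.067$ bit per dimension.

The main tool is a reduction to spectra with two distinct eigenvalues. Such reductions are classical in moment problems [8], and two-level worst cases occur for other rate gaps in Refs. [7, 9]. Here both $\alpha^*$ and the water level move with the spectrum. We show that the first variation of the error nevertheless has a single inflection point, located at the water level.

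Section 2 fixes notation, and Section 3 treats a fixed parameter. Section 4 proves the main results on $\alpha^*$. Section 5 introduces the higher-order family, Section 6 applies the bounds to MCR², and Section 7 concludes.

## 2 Preliminaries

Logarithms are natural, and $\log^+t=\max\{\log t,0\}$. Let $\Sigma\ne0$ be positive semidefinite with eigenvalues $\lambda_1,\ldots,\lambda_n$. Write $\lambda_{\rm mean}=\operatorname{tr}\Sigma/n$, $\rho=\lambda_{\min}/\lambda_{\rm mean}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

For $0<D\le\operatorname{tr}\Sigma$, the RD function is the minimum of $\frac12\sum_{\lambda_i>0}\log(\lambda_i/D_i)$ over all allocations $0<D_i\le\lambda_i$ with sum $D$. The minimum is [1, Theorem 10.3.3]

$$R(D)=\frac12\sum_{i=1}^n\log^+\frac{\lambda_i}{L},\qquad\text{where }\sum_{i=1}^n\min\{\lambda_i,L\}=D.\tag{3}$$

Besides (2), Ref. [5] proves two further pairs of bounds. Its Theorem 1 states that for $n\lambda_{\min}<D\le\operatorname{tr}\Sigma$,

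$$\frac12\log(\alpha\rho+\rho)\le\frac{R_\alpha(D)-R(D)}n\le\frac12\log(1+\alpha).\tag{4}$$

Its Corollary 1 states that for $0<D\le\operatorname{tr}\Sigma$,

$$-\frac12\log\kappa\le\frac{R_{\alpha^*}(D)-R(D)}n\le\frac12\log\Big(2-\frac1\kappa\Big).\tag{5}$$

It is convenient to remove the dimension from the problem. A *spectrum* is a compactly supported probability measure $\mu$ on $[0,\infty)$ with mean $1$. The spectrum of $\Sigma$ puts mass $1/n$ at each $\lambda_i/\lambda_{\rm mean}$. We write $\mathbb E_\mu$, or just $\mathbb E$, for the average over $x\sim\mu$.

For $d\in(0,1]$, the *water level* $w$ is the least solution of $\mathbb E\min\{x,w\}=d$. It satisfies $d\le w\le\max\operatorname{supp}\mu$. If $d<1$, it is the only solution and the second inequality is strict. Define

$$r(\mu,d)=\mathbb E\log^+\frac xw,\qquad \mathcal E_\alpha(\mu,d)=\mathbb E\log\Big(\alpha+\frac xd\Big)-r(\mu,d).\tag{6}$$

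If $\mu$ is the spectrum of $\Sigma$ and $d=D/\operatorname{tr}\Sigma$, then

$$\frac{R_\alpha(D)-R(D)}n=\frac12\,\mathcal E_\alpha(\mu,d).$$

When $0<d\le\min\operatorname{supp}\mu$, we have $w=d$, and so

$$\mathcal E_\alpha(\mu,d)=\mathbb E\log\Big(1+\frac{\alpha d}x\Big)\ge0.\tag{7}$$

We also need the Lagrange dual of (3). Let $\phi(t)=\min\{t,1\}+\log^+t$. Then

$$r(\mu,d)=\max_{v>0}\Big\{\mathbb E\,\phi\Big(\frac xv\Big)-\frac dv\Big\}.\tag{8}$$

Indeed, the derivative in $v$ of the expression in braces is $(d-\mathbb E\min\{x,v\})/v^2$. The maximum is therefore attained at $v=w$, where its value is $r(\mu,d)$. The maximizer is unique if $d<1$.

## 3 Sharp Bounds for the Parameterized Family

The following theorem replaces $\alpha\rho+\rho$ in (4) by $\alpha+\rho$ and shows that nothing more can be gained.

**Theorem 1.** Let $\alpha\in[0,1]$ with $\alpha+\rho>0$. For every $D>0$ with $n\lambda_{\min}\le D\le\operatorname{tr}\Sigma$,

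$$\frac12\log(\alpha+\rho)\le\frac{R_\alpha(D)-R(D)}n\le\frac12\log(1+\alpha).\tag{9}$$

The upper bound holds on all of $(0,\operatorname{tr}\Sigma]$. For each $\rho\in[0,1)$ and each such $\alpha$, both bounds in (9) are best possible.

**Proof.** The upper bound is that of Ref. [5]. For any $d\in(0,1]$, (6) and Jensen's inequality give

$$\mathcal E_\alpha\le\mathbb E\log\Big(\alpha+\frac{\min\{x,w\}}d\Big)\le\log(1+\alpha).$$

For the lower bound, we have $\rho\le d\le w$. Since $x/d\ge\rho$,

$$\frac{\alpha+x/d}{\alpha+\rho}\ge\frac{1+x/d}{1+\rho}.$$

It therefore suffices to prove $\mathcal E_1\ge\log(1+\rho)$. Write $\mathcal E_1=\mathbb E\log Z$, where

$$Z=1+\frac xd\quad(x\le w),\qquad Z=\frac wd+\frac wx\ge1+\frac wx\quad(x>w).$$

As $Z\ge1$, this settles the case $\rho=0$.

If $\rho>0$, put $z=d/x$ for $x\le w$ and $z=x/w$ for $x>w$, so that $Z\ge1+1/z$. In the first case $\rho z\le d$. In the second, $\rho z=\rho+\frac\rho w(x-w)\le d+x-w$. Hence

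$$\rho\,\mathbb Ez\le d+\mathbb E\big[x-\min\{x,w\}\big]=1.$$

The function $\log(1+1/z)$ is convex and decreasing, so $\mathcal E_1\ge\log(1+1/\mathbb Ez)\ge\log(1+\rho)$.

For optimality, let $n\ge3$, and let $\mu_n$ be the spectrum of $\operatorname{diag}(\rho,a_n,\ldots,a_n,b_n)$, where

$$a_n=\rho+\frac{1-\rho}n,\qquad b_n=n-\rho-(n-2)a_n\in[1,n].$$

This matrix has mean eigenvalue $1$ and least eigenvalue $\rho$. At $d_n=(\rho+(n-1)a_n)/n\ge\rho$, the water level is $a_n$, and $a_n/d_n\to1$. By (6),

$$\begin{aligned}
n\,\mathcal E_\alpha(\mu_n,1)&=\log(\alpha+\rho)+(n-2)\log(\alpha+a_n)+\log(\alpha+b_n),\\
n\,\mathcal E_\alpha(\mu_n,d_n)&=\log\Big(\alpha+\frac\rho{d_n}\Big)+(n-2)\log\Big(\alpha+\frac{a_n}{d_n}\Big)+\log\Big(\frac{\alpha a_n}{b_n}+\frac{a_n}{d_n}\Big).
\end{aligned}$$

Thus, along any subsequence on which parameters $\alpha_n\in[0,1]$ converge to $\alpha$,

$$\mathcal E_{\alpha_n}(\mu_n,1)\to\log(\alpha+\rho),\qquad \mathcal E_{\alpha_n}(\mu_n,d_n)\to\log(1+\alpha).\tag{10}$$

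If $\alpha+\rho=0$, the first limit is $-\infty$ and the second is not asserted. A constant sequence $\alpha_n=\alpha$ proves optimality. ∎

Balancing the two sides of (9) gives the best guarantee available within the family.

**Corollary 1.** For each $\rho\in[0,1)$,

$$\sup_{n,\Sigma}\ \inf_{\alpha\in[0,1]}\ \sup_{0<D\le\operatorname{tr}\Sigma}\frac{|R_\alpha(D)-R(D)|}n=\frac12\operatorname{arsinh}\frac{1-\rho}2,\tag{11}$$

where $\Sigma$ ranges over matrices with $\lambda_{\min}/\lambda_{\rm mean}=\rho$. The positive root $\alpha^\circ$ of $(1+\alpha)(\alpha+\rho)=1$ achieves this guarantee.

**Proof.** We have $(1+\alpha^\circ)-(1+\alpha^\circ)^{-1}=1-\rho$, so the right side of (11) equals $\frac12\log(1+\alpha^\circ)$. By Theorem 1 and (7), the absolute error of $R_{\alpha^\circ}$ per dimension is at most this value.

Conversely, choose any parameters $\alpha_n$ for the spectra $\mu_n$, and let $\alpha$ be a limit point. If $\alpha\ge\alpha^\circ$, the second limit in (10) is at least $\log(1+\alpha^\circ)$. Otherwise, the first limit is at most $-\log(1+\alpha^\circ)$. ∎

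*Remark 1.* At $\rho=0$, the value in (11) is $\frac12\log\frac{1+\sqrt5}2=0.2406\ldots$ nat. No rule that selects $\alpha$ from $\Sigma$ has a smaller worst-case error.

## 4 The Parameter $\alpha^*$ and Its Exact Error

For a spectrum $\mu$, let $\alpha^*(\mu)$ be the unique root in $[0,1]$ of

$$\mathbb E_\mu\log(\alpha+x)=0.\tag{12}$$

The left side increases strictly with $\alpha$ and is positive at $\alpha=1$. By Jensen's inequality, its limit at $\alpha=0$ is negative unless $\mu$ is the point mass $\delta_1$. Hence $\alpha^*(\mu)>0$ for $\mu\ne\delta_1$.

Write $\mathcal E(\mu,d)=\mathcal E_{\alpha^*(\mu)}(\mu,d)$. Note that $\mathcal E(\delta_1,d)=\mathcal E(\mu,1)=0$.

### 4.1 Reduction to Two-Level Spectra

Let $\mathcal P[m,M]$ be the set of spectra supported in $[m,M]$. It is convex and weakly compact.

**Lemma 1.** Let $0\le m<1<M$ and $0<d<1$. The function $\mathcal E(\cdot,d)$ is continuous on $\mathcal P[m,M]$, and on this set:

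1. every minimizer other than $\delta_1$ is supported on exactly two points, one of which is $m$;
2. every maximizer other than $\delta_1$ is supported on exactly two points, one of which is $M$.

**Proof.** *Continuity.* Let $\mu_j\to\mu$ weakly. For each $\alpha>0$, $\mathbb E_{\mu_j}\log(\alpha+x)$ converges to a number with the sign of $\alpha-\alpha^*(\mu)$. Hence $\alpha^*(\mu_j)\to\alpha^*(\mu)$. The maximum in (8) may be restricted to $v\in[d,M]$, so $r(\cdot,d)$ is continuous.

By (12), the remaining term of $\mathcal E(\mu_j,d)$ equals

$$\mathbb E_{\mu_j}\log\frac{\alpha^*(\mu_j)+x/d}{\alpha^*(\mu_j)+x}.$$

The integrands lie in $[0,\log(1/d)]$. If $\mu\ne\delta_1$, they converge uniformly on $[0,M]$. If $\mu=\delta_1$, they converge uniformly on $[1/2,M]$, and the $\mu_j$-mass of this interval tends to $1$. Continuity follows in both cases.

*First variation.* Let $\mu\ne\delta_1$ have parameter $\alpha=\alpha^*(\mu)>0$ and water level $w<M$. For $\nu\in\mathcal P[m,M]$, set $\mu_t=(1-t)\mu+t\nu$. The implicit function theorem applied to (12) gives

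$$\frac{\mathrm d}{\mathrm dt}\alpha^*(\mu_t)\Big|_{t=0^+}=-\frac{(\mathbb E_\nu-\mathbb E_\mu)\log(\alpha+x)}{\mathbb E_\mu[(\alpha+x)^{-1}]}.$$

For $\mu_t$, the expression in (8) is affine in $t$ and continuous in $v\in[d,M]$. At $t=0$ it has the unique maximizer $w$. By the envelope theorem [10], the right derivative of $r(\mu_t,d)$ at $0$ is therefore $(\mathbb E_\nu-\mathbb E_\mu)\phi(x/w)$. Combining the two derivatives,

$$\frac{\mathrm d}{\mathrm dt}\mathcal E(\mu_t,d)\Big|_{t=0^+}=\mathbb E_\nu g-\mathbb E_\mu g,\tag{13}$$

where

$$g(x)=\log\Big(\alpha+\frac xd\Big)-c\log(\alpha+x)-\phi\Big(\frac xw\Big),\qquad c=\frac{\mathbb E_\mu[(\alpha+x/d)^{-1}]}{\mathbb E_\mu[(\alpha+x)^{-1}]}\in(0,1).$$

For $x\ne w$,

$$g''(x)=-\frac1{(\alpha d+x)^2}+\frac c{(\alpha+x)^2}+\frac{\mathbf 1\{x>w\}}{x^2}.$$

Below $w$, the first term outweighs the second. Above $w$, the third outweighs the first. Thus $g$ is strictly concave on $[0,w]$ and strictly convex on $[w,\infty)$.

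*Support.* Put $w'=\max\{m,w\}$, and suppose that $\mu$ is a minimizer. By (13), $\mu$ minimizes $\mathbb E_\nu g$ over $\mathcal P[m,M]$. This minimum is the value at $1$ of the convex envelope of $g$ on $[m,M]$. Let $\ell$ be a supporting line of the envelope at the interior point $1$. Then $g-\ell\ge0$ on $[m,M]$ and $\mathbb E_\mu(g-\ell)=0$, so $\mu$ is supported on the zeros of $g-\ell$.

Strict concavity excludes zeros in $(m,w')$, and strict convexity allows at most one zero in $[w',M]$. Since $\mu\ne\delta_1$, assertion 1 follows.

For a maximizer, the concave envelope gives a line $\ell\ge g$ in the same way. Now $\ell-g$ has at most one zero in $[m,w']$ and none in $(w',M)$. This proves assertion 2. ∎

### 4.2 Properties of Two-Level Spectra

For $0\le a<1<b$, the spectrum supported on $\{a,b\}$ is $p\delta_a+q\delta_b$, where

$$p=\frac{b-1}{b-a},\qquad q=\frac{1-a}{b-a}.$$

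Its parameter $\alpha>0$ solves $(\alpha+a)^p(\alpha+b)^q=1$. For $d\ge a$, its water level is $(d-pa)/q$. Hence its error $\mathcal E$ is

$$\Phi(a,b,d)=\begin{cases}p\log\big(1+\frac{\alpha d}a\big)+q\log\big(1+\frac{\alpha d}b\big),&0<d\le a,\\[4pt] p\log\big(\alpha+\frac ad\big)+q\log\big(\alpha+\frac bd\big)-q\log\frac{qb}{d-pa},&a<d\le1.\end{cases}\tag{14}$$

We begin with the singular case $a=0$, in which $b=1/q$. Let $\alpha_q$ solve $\alpha^{1-q}(\alpha+1/q)^q=1$, and define

$$c_0=\frac12\sup_{0<q<1}q\log(1+q\alpha_q).\tag{15}$$

**Lemma 2.** For all $b>1$ and $0<d\le1$, we have $\Phi(0,b,d)\ge-2c_0(1-d)$. Moreover, $\inf_{b,d}\Phi(0,b,d)=-2c_0$ and $0.0644<c_0\le0.065$.

**Proof.** Substituting $p\log\alpha_q=-q\log(\alpha_q+1/q)$ into (14) gives

$$\Phi(0,1/q,d)=q\log\frac{1+q\alpha_qd}{1+q\alpha_q}.\tag{16}$$

The first claim follows from $\log(1+td)\ge d\log(1+t)$ for $t\ge0$. The second follows by letting $d\to0$.

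For $q=3/4$, we have $\frac14(\frac14+\frac43)^3=\frac{6859}{6912}<1$. Thus $\alpha_{3/4}>\frac14$, and $c_0>\frac38\log\frac{19}{16}>0.0644$.

For the upper estimate, put $\gamma=0.13$. The number $q\alpha_q$ is the root of the increasing function

$$h_q(t)=(1-q)\log t+q\log(1+t)-\log q.$$

It suffices to show that $h_q(e^{\gamma/q}-1)>0$, since then $q\log(1+q\alpha_q)<\gamma$. The inequality $e^z-1\ge ze^{z/2}$ for $z\ge0$ gives

$$h_q(e^{\gamma/q}-1)\ge K(q):=(1-q)\log\gamma-(2-q)\log q+\frac\gamma{2q}+\frac\gamma2.$$

On $(0,1)$, $K''(q)=q^{-1}+2q^{-2}+\gamma q^{-3}\ge3$. Also, $K(3/4)=0.00121\ldots$ and $K'(3/4)=-0.0296\ldots$. Taylor's theorem yields

$$K(q)\ge K(3/4)-\frac{K'(3/4)^2}6>0.0012-\frac{0.03^2}6>0.\qquad∎$$

Next we determine when $\Phi$ can be negative. Let $\rho_0=0.2031\ldots$ be the root in $(0,1)$ of

$$\log a+2(1-a)=0.$$

The left side is strictly concave and also vanishes at $a=1$. It is therefore negative on $(0,\rho_0)$ and nonnegative on $[\rho_0,1]$.

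**Lemma 3.** If $\rho_0\le a<1$, then $\Phi(a,b,d)\ge0$ for all $b>1$ and $0<d\le1$. If $0<a<\rho_0$, then for every $b>1$ close enough to $1$, there is a $d$ with $\Phi(a,b,d)<0$.

**Proof.** Fix $0<a<1<b$.

*Step 1: the slope at $d=1$ decides the sign.* By (14), $\Phi>0$ for $d\le a$. For $a<d\le1$,

$$d\,\frac{\partial\Phi}{\partial d}=\frac{pqa}{d-pa}-\frac{pa}{\alpha d+a}+\frac{q\alpha d}{\alpha d+b}=\frac{P(d)}{(d-pa)(\alpha d+a)(\alpha d+b)},$$

where

$$P(d)=pa(\alpha d+b)\big(a-(1-q\alpha)d\big)+q\alpha d(d-pa)(\alpha d+a).$$

This cubic has a positive leading coefficient and $P(0)>0$, so it has a negative root. Dividing out that root leaves a convex quadratic. Hence $\{d\ge0:P(d)\le0\}$ is an interval, possibly empty.

If $P(1)\le0$, then on $[a,1]$ the function $\Phi$ is first nondecreasing and then nonincreasing. It is nonnegative at both ends, and so throughout. If $P(1)>0$, then $\Phi<0$ just to the left of $d=1$.

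Using $pa+qb=1$, we find

$$\frac{\partial\Phi}{\partial d}\Big|_{d=1}=\frac1b-\frac{\alpha+ab}{(\alpha+a)(\alpha+b)}=\frac{\alpha(\alpha+a)-ab(b-1)}{b(\alpha+a)(\alpha+b)}.$$

Thus $\Phi(a,b,\cdot)\ge0$ on $(0,1]$ if and only if

$$\alpha(\alpha+a)\le ab(b-1).\tag{17}$$

*Step 2: eliminating $\alpha$.* Put $\beta=b-1$, and define $u>0$ by

$$au(1+u)=\beta(1+\beta).$$

Then $u>\beta$, and (17) says that $\alpha\le au$. By (12), this is equivalent to $p\log(au+a)+q\log(au+b)\ge0$. Dividing by $p$ turns the condition into

$$H:=\log a+\log(1+u)+\frac{1-a}\beta\log(1+s)\ge0,\qquad s=\beta+au.\tag{18}$$

As $\beta\to0$, we have $u\to0$ and $s/\beta\to2$, so $H\to\log a+2(1-a)$. This proves the assertion for $a<\rho_0$.

*Step 3: the limit is a lower bound.* It remains to show that $H\ge\log a+2(1-a)$ for every $\beta>0$, that is,

$$(1-a)\Big(2-\frac{\log(1+s)}\beta\Big)\le\log(1+u).\tag{19}$$

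Put $\sigma=u+\beta$, so that $s=\beta(2+\sigma)/(1+u)$. Apply the inequality $\log(1+t)\ge2t/(2+t)$ at $t=s$ and at $t=u$. This reduces (19) to

$$(1-a)\,\frac{(1+\beta)\sigma}{2+(2+\beta)\sigma}\le\frac u{2+u}.\tag{20}$$

Since $a<1$ and $u>\beta$,

$$\begin{aligned}
(2+u)(1+\beta)\sigma-u\big(2+(2+\beta)\sigma\big)&=2\beta(1+\beta)-u(u-\beta)\\
&\le2au(1+u)-au(u-\beta)\\
&=au(2+u+\beta)\\
&\le a(2+u)(1+\beta)\sigma.
\end{aligned}$$

Rearranging gives (20). ∎

### 4.3 Best Possible Bounds for $R_{\alpha^*}(D)$

For $0\le\rho<1$, define

$$B(\rho)=\frac12\inf_{b>1,\ 0<d\le1}\Phi(\rho,b,d).$$

Taking $d=1$ shows that $B(\rho)\le0$. The omitted case $\rho=1$ is trivial, because then $R_{\alpha^*}=R$ on $(0,\operatorname{tr}\Sigma]$. The three lemmas give the sharp form of (2).

**Theorem 2.** Let $\Sigma\ne0$ be positive semidefinite with $\rho<1$, and let $0<D\le\operatorname{tr}\Sigma$.

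1. The following bounds hold, and both are best possible for every $\rho\in[0,1)$:
$$B(\rho)\le\frac{R_{\alpha^*}(D)-R(D)}n\le\frac12\log(2-\rho).\tag{21}$$

2. $B(\rho)=0$ if and only if $\rho\ge\rho_0$.

3. $B(\rho)\ge B(0)=-c_0$. More precisely,
$$\frac{R_{\alpha^*}(D)-R(D)}n\ge-c_0\Big(1-\frac D{\operatorname{tr}\Sigma}\Big),\tag{22}$$
and no smaller constant than $c_0$ works for all $\Sigma$ and $D$.

**Proof.** The bounds are immediate at $d=1$, so let $d<1$. The spectrum $\mu$ of $\Sigma$ lies in $\mathcal P[\rho,M]$ for some $M>1$. By Lemma 1, the minimum of $\mathcal E(\cdot,d)$ on this set is either $0$ or $\Phi(\rho,b,d)$ for some $b>1$. This proves the lower bound in (21).

A two-level spectrum with rational weights is the spectrum of a matrix. The values of $b$ that give rational weights are dense in $(1,\infty)$, and $\Phi$ is continuous in $b$. Hence $B(\rho)$ is best possible.

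By (12), $\alpha^*\le1-\rho$, so the upper bound follows from Theorem 1, as in Ref. [5]. For the spectra $\mu_n$ in the proof of Theorem 1, the first limit in (10) forces $\alpha^*(\mu_n)\to1-\rho$. The second then gives $\mathcal E(\mu_n,d_n)\to\log(2-\rho)$. This completes part 1.

Part 2 is Lemma 3, together with $B(0)=-c_0<0$ from Lemma 2.

For part 3, apply Lemma 1 on the larger set $\mathcal P[0,M]$. The minimum there is $0$ or $\Phi(0,b,d)$, and both are at least $-2c_0(1-d)$ by Lemma 2. This proves (22). The remaining claims follow from part 1 and $B(0)=-c_0$. ∎

*Remark 2.* By (16), the constant $c_0$ is approached as $D\to0$ by multiples of orthogonal projections. Rank $3n/4$ already gives an underestimate of more than $0.0644$ nat per dimension. In particular, the identity $\lim_{D\to0^+}(R_{\alpha^*}(D)-R(D))=0$ in Ref. [5] needs the assumption $\lambda_{\min}>0$, which its proof uses.

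We now turn to the condition number. For $\kappa>1$, define

$$C^-(\kappa)=\frac12\inf\Phi(a,\kappa a,d),\qquad C^+(\kappa)=\frac12\sup\Phi(a,\kappa a,d),$$

both taken over $1/\kappa<a<1$ and $0<d\le1$.

We use Specht's inequality [11]. It states that for positive numbers whose largest-to-smallest ratio is at most $\kappa$, the arithmetic mean is at most $S(\kappa)$ times the geometric mean, where

$$S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}.$$

**Theorem 3.** Let $\kappa>1$. If $\Sigma$ is positive definite with condition number at most $\kappa$, then for $0<D\le\operatorname{tr}\Sigma$,

$$C^-(\kappa)\le\frac{R_{\alpha^*}(D)-R(D)}n\le C^+(\kappa),\tag{23}$$

and both bounds are best possible. Moreover:

1. $C^-(\kappa)\ge-c_0$, and $C^-(\kappa)=0$ if and only if $\kappa\le1/\rho_0=4.9215\ldots$;
2. $C^+(\kappa)\le\frac12\log\big(2-1/S(\kappa)\big)$;
3. $C^+(\kappa)=(1+o(1))(\log\kappa)^2/16$ as $\kappa\to1$.

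**Proof.** Let $\mathcal K$ be the set of spectra supported in $[m,\kappa m]$ for some $m\in[1/\kappa,1]$. It is a closed subset of $\mathcal P[1/\kappa,\kappa]$. For fixed $d<1$, the function $\mathcal E(\cdot,d)$ therefore attains its minimum and maximum on $\mathcal K$.

Let $\mu\ne\delta_1$ be a minimizer or a maximizer, and let $a<1<b$ be the end points of its support. If $b<\kappa a$, choose $m<a$ and $M>b$ with $M\le\kappa m$. Then $\mu$ is extremal on $\mathcal P[m,M]\subset\mathcal K$ but has no mass at $m$ or $M$, contrary to Lemma 1. Hence $b=\kappa a$, and Lemma 1 on $[a,b]$ shows that $\mu$ is supported on $\{a,\kappa a\}$.

Since $C^-\le0\le C^+$, it follows that $C^-\le\frac12\mathcal E\le C^+$ on all of $\mathcal K$. This proves (23). Optimality follows by approximating with rational weights, as before.

For assertion 1, Theorem 2 gives $C^-\ge-c_0$. If $\kappa\le1/\rho_0$, then every $a>1/\kappa$ exceeds $\rho_0$, and Lemma 3 gives $C^-=0$. Otherwise, take $a\in(1/\kappa,\rho_0)$ and $b\in(1,\kappa a)$ close to $1$. The corresponding two-level spectrum lies in $\mathcal K$, and by Lemma 3 its error is negative for some $d$.

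For assertion 2, the superadditivity of the geometric mean and Specht's inequality give

$$1=\exp\mathbb E\log(\alpha^*+x)\ge\alpha^*+\exp\mathbb E\log x\ge\alpha^*+\frac1{S(\kappa)}.$$

Now use the upper bound of Theorem 1.

For assertion 3, put $h=\log\kappa$. Then

$$\log S(\kappa)=\log\frac{e^h-1}h+\frac h{e^h-1}-1=\frac{h^2}8+O(h^4),$$

so assertion 2 gives $C^+\le h^2/16+O(h^4)$.

Conversely, take $a=1-\tau$ and $b=1+\tau$ with $\tau=\tanh(h/2)$. Then $b=\kappa a$, $p=q=\frac12$, and $\alpha=\sqrt{1+\tau^2}-1=(1+o(1))h^2/8$. At $d=a$, (14) gives

$$C^+(\kappa)\ge\frac14\log(1+\alpha)+\frac14\log\Big(1+\frac\alpha\kappa\Big)=(1+o(1))\frac{h^2}{16}.\qquad∎$$

### 4.4 Numerical Comparison

Table 1 compares (5) with the explicit estimates in Theorems 2 and 3. The values $\kappa=10$ and $\kappa=512$ are those of the examples in Ref. [5].

**Table 1.** Guaranteed intervals for $(R_{\alpha^*}(D)-R(D))/n$, in nats, rounded outward.

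| $\kappa$ | Ref. [5] | This paper |
|---|---|---|
| $2$ | $[-0.347,\ 0.203]$ | $[0,\ 0.029]$ |
| $4$ | $[-0.694,\ 0.280]$ | $[0,\ 0.095]$ |
| $10$ | $[-1.152,\ 0.321]$ | $[-0.065,\ 0.190]$ |
| $512$ | $[-3.120,\ 0.347]$ | $[-0.065,\ 0.339]$ |
| $\infty$ | $(-\infty,\ 0.347]$ | $[-0.065,\ 0.347]$ |

## 5 A Higher-Order Approximation Family

By Remark 1, a smaller uniform error requires a formula outside (1). We obtain one by replacing $\min\{\lambda_i,L\}$ in (3) with the familiar smooth minimum $(\lambda_i^{-k}+L^{-k})^{-1/k}$. For an integer $k\ge1$ and $0<D\le\operatorname{tr}\Sigma$, define

$$\widehat R_k(D)=\frac1{2k}\log\det(I+T\Sigma^k),\qquad\text{where }\operatorname{tr}\big[\Sigma(I+T\Sigma^k)^{-1/k}\big]=D.\tag{24}$$

The trace decreases strictly from $\operatorname{tr}\Sigma$ to $0$ as $T$ runs over $[0,\infty)$. Thus $T$ is unique and, like $\alpha^*$, can be found by bisection. For $k=1$, (24) is the additive RD function; see Ref. [7, Appendix G] and the references there.

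**Theorem 4.** For every positive semidefinite $\Sigma\ne0$, every integer $k\ge1$, and every $0<D\le\operatorname{tr}\Sigma$,

$$0\le\widehat R_k(D)-R(D)\le\frac{\operatorname{rank}(\Sigma)}{2ek^2}.\tag{25}$$

The order $k^{-2}$ cannot be improved for this family. On $0<D<\operatorname{tr}\Sigma$, the function $\widehat R_k$ is real analytic in $(\Sigma,D)$ and convex in $D$.

**Proof.** All sums run over the nonzero eigenvalues. Put $y_i=\lambda_i(1+T\lambda_i^k)^{-1/k}$. Then $0<y_i\le\lambda_i$, $\sum y_i=D$, and $\widehat R_k=\frac12\sum\log(\lambda_i/y_i)$. This is a feasible allocation, so $\widehat R_k\ge R$.

Both functions vanish when $T=0$. For $T>0$, take the level $T^{-1/k}$ in the dual formula (8), written for the unnormalized eigenvalues. This gives

$$2(\widehat R_k-R)\le\sum G(T^{1/k}\lambda_i),\qquad G(t)=\frac1k\log(1+t^k)+\frac t{(1+t^k)^{1/k}}-\phi(t).$$

For $t\ge1$, put $z=\log(1+t^{-k})\le\log2$. Then

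$$G(t)=\frac zk+e^{-z/k}-1\le\frac{z^2}{2k^2}<\frac1{ek^2}.$$

For $0<t<1$, put $z=\log(1+t^k)$. Then

$$k(1-t)\le-k\log t=-\log(e^z-1)\le-\log z-\frac z2,$$

and therefore

$$G(t)=\frac zk+t(e^{-z/k}-1)\le\frac{(1-t)z}k+\frac{z^2}{2k^2}\le\frac{-z\log z}{k^2}\le\frac1{ek^2}.$$

This proves (25).

To see that the order is exact, take $\Sigma=\operatorname{diag}(1,\lambda)$ with $\lambda\ge1$, and take $T=1$. Then $y_1=2^{-1/k}$, and $y_2\uparrow1$ as $\lambda\to\infty$. Since $D=y_1+y_2<2$, the water level in (3) is $D/2$. Hence, as $\lambda\to\infty$,

$$\widehat R_k-R=\log\frac{y_1+y_2}{2\sqrt{y_1y_2}}\longrightarrow\log\cosh\frac{\log2}{2k}.$$

The limit is asymptotic to $(\log2)^2/(8k^2)$ for large $k$.

Finally, let $s_j=\sum y_i^j$. From $\partial y_i/\partial T=-y_i^{k+1}/k$ we get $\partial D/\partial T=-s_{k+1}/k<0$, so the implicit function theorem gives analyticity. Moreover,

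$$\frac{\partial\widehat R_k}{\partial D}=-\frac{s_k}{2s_{k+1}},\qquad \frac\partial{\partial T}\frac{s_k}{s_{k+1}}=\frac{\frac{k+1}ks_ks_{2k+1}-s_{2k}s_{k+1}}{s_{k+1}^2}.$$

By the Cauchy–Schwarz inequality, $s_{j+1}/s_j$ is nondecreasing in $j$, so the last numerator is positive. The slope of $\widehat R_k$ thus decreases with $T$ and increases with $D$. ∎

*Remark 3.* For $k=1$, the bound of $0.11$ bit per dimension in Ref. [7, Theorem 3] is stronger than (25). For $k=2$ and $k=4$, (25) gives less than $0.067$ and $0.017$ bit per dimension, respectively, at the cost of a matrix root in (24). This comparison concerns only the accuracy of the formulas. Ref. [7] also proves a universal coding theorem for $k=1$, and we claim no analogue for $k\ge2$.

## 6 Application: The MCR² Objective

Let $z_1,\ldots,z_N\in\mathbb R^n$ be unit vectors, divided into $J$ nonempty classes with proportions $\pi_1,\ldots,\pi_J$. Let $\Sigma$ be the average of $z_iz_i^{\mathrm T}$ over all samples, and let $\Sigma_j$ be the average over class $j$. All of these matrices have trace $1$. For a rate formula $F$ and a precision $0<\epsilon\le1$, the rate reduction is

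$$\Delta[F]=F(\epsilon^2;\Sigma)-\sum_{j=1}^J\pi_jF(\epsilon^2;\Sigma_j).$$

The objective of AR-ReduNet is $\Delta[R_{\alpha^*}]$, with $\alpha^*$ computed separately for each matrix. The bound (2) gives no two-sided control of this objective once a class covariance is singular. The following corollary needs no rank assumption.

**Corollary 2.** For all such features and all $0<\epsilon\le1$,

$$\big|\Delta[R_{\alpha^*}]-\Delta[R]\big|\le n\Big(\frac12\log2+c_0(1-\epsilon^2)\Big),\qquad \big|\Delta[\widehat R_k]-\Delta[R]\big|\le\frac n{2ek^2}.$$

For fixed class labels, any features that maximize $\Delta[\widehat R_k]$ maximize the exact Gaussian rate reduction $\Delta[R]$ to within $n/(ek^2)$.

**Proof.** The difference $\Delta[F]-\Delta[R]$ is one error term minus a convex combination of error terms. Its absolute value is at most the length of any interval that contains them all. Theorems 2 and 4 supply these intervals. For the last claim, apply the second bound to the maximizer and to any competing features. ∎

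## 7 Conclusions

We have determined the best dimension-independent error bounds for $R_{\alpha^*}$ in terms of $\lambda_{\min}/\lambda_{\rm mean}$ and in terms of the condition number. The approximation underestimates $R(D)$ by at most $0.065$ nat per dimension, and it does not underestimate at all when $\lambda_{\min}/\lambda_{\rm mean}\ge\rho_0$. The minimax error of the family (1) over all covariances is $0.2406\ldots$ nat per dimension, while the family (24) reaches any prescribed accuracy uniformly in $\Sigma$ and $D$.

The function $B(\rho)$ for $0<\rho<\rho_0$ and the functions $C^\pm(\kappa)$ are in general given by two-variable optimizations, for which we have no closed form. We have not determined the best constants in a fixed dimension, nor tested the effect of $\widehat R_k$ on classification accuracy.
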